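# SGD Outruns Gradient Descent on Weak Inputs of Bottleneck Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deep linear network leaves part of its teacher unfitted, minibatch noise moves scale into the output layer. Experiments suggest that stochastic gradient descent (SGD) nevertheless learns nearly the same function as gradient descent (GD) and never has a lower population loss, even for singular input covariances. We determine how far this *golden path* property extends to a class of nearly singular covariances. We study online regression with Gaussian inputs, no label noise, and hidden layers narrower than the rank of the teacher. Some inputs are weak: their variance is proportional to the learning rate $\eta$, and each feeds one learned mode. We compare SGD and GD at equal learning rate, from balanced layers, in the limit $\eta\to0$, measuring time by $\tau=\eta^2n$ after $n$ steps. For a suitable weak input, SGD removes nearly all of the excess population loss by time $\tau$. At depth $L$, GD needs time of order $\tau\log\tau$ if $L=2$, $\tau^{5/4}/\log\tau$ if $L=3$, and $\tau^{1+1/(2L-2)}$ if $L\ge4$. These orders are optimal in this class. Whatever the number, variances and coefficients of the weak inputs, GD matches the loss of SGD after a time of the stated order, up to any fixed fraction of the initial loss on those inputs.

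## 1 Introduction

Can minibatch noise help when every sample is fresh? The golden path hypothesis of Vyas et al. (2024) answers no: small-batch training follows the large-batch trajectory in function space and gains nothing in loss. Anonymous (2026) recently examined this hypothesis in deep linear networks (DLNs). Near a low-rank critical point, that work shows, the error of the unlearned modes makes the output-layer singular values grow as $\tau^{1/4}$ while the earlier ones shrink. Its experiments find almost no trace of this drift in the learned function, for invertible or singular input covariances, and no run in which SGD has the lower population loss.

We ask whether these observations can become a theorem. Singular covariances are a natural place to test them, because the loss then leaves part of the function undetermined. However, a direction of zero variance receives no gradient, so nothing is learned along it. A direction of small positive variance is learned slowly, at a speed that depends on how scale is shared between the layers. If its variance is of order $\eta$, learning and drift occur on the same time scale.

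Our contributions concern bottleneck DLNs with Gaussian inputs, in which each such weak input feeds one learned mode. The two algorithms use the same learning rate, which tends to zero.

- **The drift changes the function** (Section 3). We derive the joint limit of the drift and of learning along the weak inputs. We also compute the limiting time-averaged loss, including the cost of SGD's fluctuations.
- **The golden path fails in loss and in function space** (Theorem 4.1 and Corollary 4.2). At every depth $L\ge2$, one weak input suffices to make the excess population loss of SGD smaller than that of GD by any prescribed factor. The relative distance between their end-to-end maps can be made equally large. This holds from every sufficiently small initialization from which gradient flow on the other inputs reaches a global minimum.
- **The failure has a sharp limit** (Theorem 4.3). From balanced layers, GD catches up after a change of time that depends on the depth, up to any fixed fraction of the initial weak-input loss. The bound is uniform over the spectrum of the weak inputs, and our example attains it up to a constant.

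## 2 Related work

**SGD versus GD.** Paquette et al. (2022) prove that noise brings no advantage on high-dimensional convex quadratics. Corlouer et al. (2026) find that a Langevin model of SGD preserves the stagewise learning of DLNs, assuming that the layers stay balanced. Noise can help by selecting among interpolators of a finite training set (Pesme et al., 2021; Li et al., 2022) or by exciting unstable directions at a saddle (Ge et al., 2015). In our example, the population loss has a unique optimal function and the speed-up takes place near a manifold with no unstable direction.

**Noise-induced drift.** Ziyin et al. (2024) describe the drift of SGD along parameter symmetries. Anonymous (2026) computes it at the low-rank critical points of DLNs, observes that it persists under a bottleneck, and notes that learned modes are afterwards re-fitted faster. Pashakhanloo & Zavatone-Veth (2026) find the same drift in undercomplete linear autoencoders. We take this mechanism from these works. Our small-step limit adapts the method of Katzenberger (1991) and Li et al. (2022), and the cost of the fluctuations follows from a fluctuation–dissipation identity of the kind in Yaida (2019).

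**Acceleration by layer scales.** Depth and imbalance precondition gradient flow (Arora et al., 2018; Tarmoun et al., 2021; Kunin et al., 2024), and growth of the weights can improve scaling laws (Bordelon et al., 2025). Here the imbalance is produced by noise, which also raises the loss, and we determine the largest possible net gain. The proof uses the time-changed mirror flow of Azulay et al. (2021) and a comparison with spectral filters in the spirit of Ali et al. (2019).

## 3 The drift changes the function along weak inputs

**Setup.** The input consists of independent strong and weak parts,
$$x\sim\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_r)),\qquad \xi\sim\mathcal N(0,\eta\operatorname{diag}(\nu_1,\dots,\nu_k)),$$
with $\lambda_i,\nu_j>0$. The student is $M=W_L\cdots W_1$, where $L\ge2$ and all hidden layers have width $q$, with $1\le q<r$. The target is
$$y=Ax+\sum_{j\le k}a_j\xi_j\,e_{i(j)},\qquad A=\operatorname{diag}(s_1,\dots,s_r),\quad s_i>0,\quad i(j)\le q.$$
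Thus weak input $j$ feeds mode $i(j)$. We assume
$$\min_{i\le q}\lambda_is_i^2>\max_{i>q}\lambda_is_i^2,\tag{1}$$
and call $(q,\lambda,s)$ the *strong data*. Let $A_q$ keep the first $q$ diagonal entries of $A$, and let $\Gamma=\sum_{i>q}\lambda_is_i^2$.

We run online SGD on the loss $\frac12\|M(x,\xi)-y\|^2$ with learning rate $\eta$ and batch size $m$. The value $m=\infty$ denotes GD on the population loss. Split $M=[M_s,M_w]$ according to the two kinds of input. The smallest attainable population loss is $\Gamma/2$, and the excess loss is $\mathcal R=\mathcal L+\eta E$, where
$$\mathcal L=\tfrac12\mathbb E\|(M_s-A)x\|^2-\tfrac12\Gamma,\qquad E=\tfrac12\sum_j\nu_j\|M_we_j-a_je_{i(j)}\|^2 .$$
Both terms are nonnegative. We write $E_*=\frac12\sum_j\nu_ja_j^2$ for the value of $E$ at $M_w=0$.

**SGD follows a flow.** Let $\mathcal M=\{W:M_s=A_q\}$ be the zero set of $\mathcal L$. Let $\mathcal U$ be the set of weights from which the gradient flow of $\mathcal L$ converges to a point of $\mathcal M$, and let $\Pi(W)$ be that point. On $\mathcal M$, let $\Phi$ be the second moment of the gradient of $\frac12\|(M_s-A)x\|^2$, and set
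$$V=E+\frac{\Phi}{4m}.$$

**Proposition 3.1.** *There is a smooth vector field $v_m$ on $\mathcal M$, affine in $1/m$, with the following property. Let $W^{(0)}\in\mathcal U$ and $0<\tau_0<\tau_1$, and suppose that the solution $\bar W$ of $\dot W=v_m(W)$ from $\Pi(W^{(0)})$ exists on $[0,\tau_1]$. Then, in probability as $\eta\to0$,*
$$\max_{\tau_0\le\eta^2n\le\tau_1}\|W^{(n)}-\bar W(\eta^2n)\|\to0,\qquad \eta\sum_{\tau_0\le\eta^2n\le\tau_1}\mathcal R(W^{(n)})\to\int_{\tau_0}^{\tau_1}V(\bar W(\tau))\,d\tau .$$

The proof is in Appendix A. The second limit says that $\eta V$ is the locally time-averaged excess loss. The term $\Phi/(4m)$ is what SGD pays for its fluctuations.

**The flow from balanced layers.** The *balanced point* of $\mathcal M$ has diagonal layers, with entry $s_i^{1/L}$ for mode $i\le q$, and zero weights on the weak inputs. Up to rotations of the hidden layers, it is the limit of $\Pi(W^{(0)})$ as $W^{(0)}\to0$ in $\mathcal U$ (Appendix C.2).

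From this point the modes evolve independently, so we describe one and drop its index. Let $\beta_1,\dots,\beta_L$ be its diagonal entries, and let $w$ be the vector of first-layer weights on the weak inputs that feed it. Define
$$b^2=\beta_1^2+|w|^2,\qquad u=\beta_L,\qquad c=u^2-b^2,\qquad G=\beta_2\cdots\beta_L,\qquad f=Gw .$$
We call $G$ the *gain*. The vector $f$ holds the coefficients that the network assigns to the weak inputs.

**Proposition 3.2.** *The flow of $v_m$ from the balanced point exists for all $\tau\ge0$, and all weights other than those just listed stay zero. Each mode satisfies*
$$G=ub^{L-2},\qquad u^2=b^2+c,\qquad b^2=s^2/G^2+|w|^2,\tag{2}$$
$$\dot w_j=\nu_jG\,(a_j-Gw_j),\qquad \dot c=\frac D{u^2},\qquad D=\frac{\lambda s^2\Gamma}m,\tag{3}$$
*with $w(0)=0$ and $c(0)=0$. Its contribution to $V$ is*
$$\tfrac12\sum_j\nu_j(a_j-f_j)^2+\frac D{4u^2},\tag{4}$$
*and $V$ is nonincreasing.*

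The proof is in Appendix B. Without weak inputs, this is the flow of Anonymous (2026). For GD, $D=0$ and $c\equiv0$.

## 4 SGD outruns GD by an amount that depends on the depth

Write $V_m(\tau)$ and $E_m(\tau)$ for the values of $V$ and $E$ along the flow from the balanced point. Thus $V_\infty=E_\infty$ and $V_\infty(0)=E_*$. Define
$$\gamma_L(\tau)=\begin{cases}\tau\log\tau,&L=2,\\ \tau^{5/4}/\log\tau,&L=3,\\ \tau^{1+1/(2L-2)},&L\ge4.\end{cases}$$
Throughout this section we fix the depth, the strong data and a finite batch size $m$. Constants may depend on these and on $\delta$, but never on the weak inputs.

**SGD can be far ahead.** We prove the next two results in Appendix C.

**Theorem 4.1.** *For every $\delta\in(0,1/16]$ there is a constant $C$ such that, for every $\tau\ge C$, some teacher with a single weak input satisfies*
$$V_m(t)\le\delta E_*\quad\text{for all }t\ge\tau,\qquad V_\infty(t)\ge(1-\delta)E_*\quad\text{for all }t\le\gamma_L(\tau)/C .$$

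Since $\gamma_L(\tau)/\tau\to\infty$, there is a long window in which SGD has learned the weak input and GD has barely started. The gap carries over to the discrete algorithms.

**Corollary 4.2.** *For every $K>1$ there are a single weak input, times $\tau_0>0$ and $\tau_1\ge K\tau_0$, and $\epsilon>0$ with the following property. Start SGD and GD from any $W^{(0)}\in\mathcal U$ of norm at most $\epsilon$. With probability tending to one as $\eta\to0$, over the steps with $\tau_0\le\eta^2n\le\tau_1$:*

1. *the average excess loss of SGD is at most $1/K$ times the smallest excess loss of GD;*
2. *$\|M_{\rm SGD}-M_{\rm GD}\|_F\ge K\|M_{\rm GD}\|_F$ at every step.*

*The same holds with GD replaced by SGD with any sufficiently large batch size. The set $\mathcal U$ is open and contains initializations of arbitrarily small norm. It has full measure if $q=1$ or $L=2$.*

In particular, three inputs and two outputs give a counterexample at every depth, from almost every sufficiently small initialization.

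**SGD cannot be further ahead.** A spectrum with many scales might be expected to compound the advantage, since learning one input raises the gain for the next. The following theorem, proved in Appendix D, rules this out.

**Theorem 4.3.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for every choice of $k$, $\nu_j$, $a_j$ and $i(j)$, and every $\tau\ge2$,*
$$V_\infty\big(C\gamma_L(\tau)\big)\le V_m(\tau)+\delta E_* .$$

The golden path hypothesis would give this inequality with $\tau$ in place of $C\gamma_L(\tau)$. By Theorem 4.1, no function of smaller order than $\gamma_L$ works for all $\delta$.

**Where the three orders come from.** By (3), weak input $j$ is learned at rate $\nu_jG^2$. While $w$ is small, the drift makes $G^2=s^2/\beta_1^2$ grow as $\tau^{1/(2L-2)}$, and integrating gives $\tau^{1+1/(2L-2)}$. If the cost of the fluctuations is left out, this is the right order at every depth.

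**Proposition 4.4.** *Let $\delta\in(0,1/16]$ and $\tilde\gamma(\tau)=\tau^{1+1/(2L-2)}$. There is a constant $C$ such that the following hold for all $\tau\ge C$. For all weak inputs,*
$$E_\infty(C\tilde\gamma(\tau))\le E_m(\tau)+\delta E_* .$$
*For one weak input with $a=1$ and suitable $\nu$, $E_m$ reaches $\delta E_*$ by time $\tau$, while $E_\infty\ge(1-\delta)E_*$ until time $\tilde\gamma(\tau)/C$.*

For SGD to win in population loss, however, $E_*$ must exceed the fluctuation term in (4). For slowly learned inputs this requires a large coefficient $a$, and GD then builds up a large gain of its own. At depth two, this removes all but a logarithmic advantage. At depth three it costs SGD a logarithm, and at greater depth only a constant.

## 5 Discussion

The drift leaves the function on the strong inputs unchanged, but it raises the rate at which the weak inputs are learned. The modes that the network cannot fit therefore speed up the learning of inputs that it can fit.

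**What remains of the golden path.** In this model, GD reaches the loss of SGD, up to $\delta E_*$, after the time change $\gamma_L$. The advantage of SGD is largest at depth three. Our example does not contradict the experiments of Anonymous (2026), whose networks are wider than the rank of the teacher. It shows that their conclusion does not extend to the bottleneck regime discussed there, once the input covariance is nearly singular.

**Limitations.** We send $\eta$ to zero before taking $\tau$ large and do not quantify how small $\eta$ must be. The difference between the functions does not vanish with $\eta$, but the excess losses being compared are of order $\eta$. The learning rates are equal, and we claim no advantage over a separately tuned GD. The sharp orders concern the balanced start, and the coefficient $a$ in Theorem 4.1 grows with $\tau$. Wider networks are covered when their extra units start at zero, since these units then stay at zero. We do not treat escape from the resulting saddles.

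**Future work.** It remains open whether Theorem 4.3 holds when one weak input feeds several modes, and how label noise changes the three orders.

## AI use statement

This paper was written by an AI model. Its results rest on the proofs below, and no numerical experiments were run.

## A Proof of Proposition 3.1

**The limit map.** Near $\mathcal M$, the map $W\mapsto M_s$ is a submersion onto the matrices of rank $q$. Near $A_q$, these have the block form $\left(\begin{smallmatrix}X&Y\\Z&ZX^{-1}Y\end{smallmatrix}\right)$, and the quadratic part of $\mathcal L$ is
$$\tfrac12\sum_{i,j\le q}\lambda_j(X_{ij}-A_{ij})^2+\sum_{i\le q<j}\Big(\tfrac12\lambda_jY_{ij}^2+\tfrac12\lambda_iZ_{ji}^2-\frac{\lambda_js_j}{s_i}Y_{ij}Z_{ji}\Big).$$
This is positive definite by (1). Hence $\mathcal M$ is a manifold, and $\nabla^2\mathcal L$ is positive definite on its normal spaces.

For a smooth loss with this property, the basin $\mathcal U$ is open and $\Pi$ is smooth (Falconer, 1983). Moreover, $\partial\Pi\,\nabla\mathcal L=0$ on $\mathcal U$, and on $\mathcal M$ the derivative $\partial\Pi$ is the orthogonal projection onto the tangent space (Li et al., 2022).

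Expanding in the weak inputs, the minibatch gradient is
$$g=g_0+\sqrt\eta\,g_1+\eta g_2,\qquad \mathbb Eg_0=\nabla\mathcal L,\quad \mathbb Eg_1=0,\quad \mathbb Eg_2=\nabla E .$$
Each $g_i$ is a polynomial in the weights and in standard Gaussian variables, so all its moments are locally bounded. The sample loss on the strong inputs is constant on $\mathcal M$. There, $g_0$ is therefore normal to $\mathcal M$, with mean zero and $\mathbb E\|g_0\|^2=\Phi/m$. Define
$$v_m=\tfrac12\mathbb E\,\partial^2\Pi[g_0,g_0]-\partial\Pi\,\nabla E .\tag{A.1}$$
The first term is proportional to $1/m$.

**Distance from $\mathcal M$.** Let $\mathcal K\subset\mathcal M$ be a compact neighborhood of the path of $\bar W$, and put $d(W)=\|W-\Pi(W)\|$. For small $\rho$, the closed $2\rho$-neighborhood of $\mathcal K$ lies in $\mathcal U$, and on it $\mathcal L\asymp d^2\asymp\|\nabla\mathcal L\|^2$. Extend $\Pi$ from this neighborhood to a smooth map of compact support.

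Let $\kappa$ be the first step at which $\Pi(W^{(n)})\notin\mathcal K$ or $d(W^{(n)})>\rho$. All estimates concern steps with $n\le\kappa$ and $n\le\tau_1/\eta^2$. By Markov's inequality for fourth moments, the largest increment of $W$ over these steps tends to zero in probability.

Suppose first that $d(W^{(0)})$ is small. Before $\kappa$, the increment of $\mathcal L$ has conditional mean $-\eta\|\nabla\mathcal L\|^2+O(\eta^2)$ and conditional second moment $O(\eta^2\mathcal L+\eta^4)$. By Young's inequality, for some $\alpha>0$,
$$\mathbb E[\mathcal L_{n+1}^2\mid W^{(n)}]\le(1-\alpha\eta)\mathcal L_n^2+C\eta^3 .$$
Iteration and the maximal inequality for nonnegative supermartingales give
$$\big\|d_n\mathbf 1_{n<\kappa}\big\|_{L^4}\le C\big(e^{-\alpha\eta n/4}+\sqrt\eta\big),\qquad \mathbb P\big(\max_n\mathcal L_n>z\big)\le\frac{\mathcal L_0^2+C\eta}{z^2}.\tag{A.2}$$

**Comparison with the flow.** By Taylor's formula, the increment of $\Pi(W^{(n)})$ has conditional mean
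$$\eta^2v_m(\Pi(W^{(n)}))+O\big(\eta^2(d_n+\sqrt\eta)\big).$$
Its conditional variance is $O(\eta^2(d_n^2+\eta))$, because $\partial\Pi\,g_0$ vanishes on $\mathcal M$. By (A.2), the errors sum to $O(\sqrt\eta)$ in mean, and the variances sum to $O(\eta)$. The inequalities of Doob and Gronwall now give
$$\max_n\|\Pi(W^{(n)})-\bar W(\eta^2n)\|\to0$$
in probability. Together with (A.2), this bounds the probability that $\kappa\le\tau_1/\eta^2$ by $C\mathcal L_0^2+o(1)$.

For general $W^{(0)}\in\mathcal U$, first run $\lfloor t_0/\eta\rfloor$ steps. By the same two inequalities, the iterate converges in probability to the gradient flow of $\mathcal L$ at time $t_0$. That point has the same image under $\Pi$, and its loss $\mathcal L$ tends to zero as $t_0\to\infty$. These steps take slow time $O(\eta)$. Restart the argument there, and let $\eta\to0$ and then $t_0\to\infty$. Since $z$ in (A.2) is arbitrary, the first limit follows.

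**The loss.** Let $\varphi=d^2/2$. Then
$$\langle\nabla\varphi,\nabla\mathcal L\rangle=\langle W-\Pi(W),\nabla\mathcal L\rangle=2\mathcal L+O(d^3),$$
and on $\mathcal M$ the Hessian of $\varphi$ is the normal projection. The increment of $\varphi$ therefore has conditional mean
$$-2\eta\mathcal L_n+\frac{\eta^2}{2m}\Phi(\Pi(W^{(n)}))+O\big(\eta d_n^3+\eta^2d_n+\eta^{5/2}\big)$$
and conditional variance $O(\eta^2d_n^2+\eta^4)$.

Sum over $\tau_0\le\eta^2n\le\tau_1$. By (A.2), the boundary values of $\varphi$, the errors and the martingale all tend to zero in probability. Hence $\eta\sum\mathcal L_n\to\int\Phi(\bar W)/(4m)$. The first limit gives $\eta^2\sum E(W^{(n)})\to\int E(\bar W)$. Adding the two proves the second limit. ∎

## B The flow from the balanced point

### B.1 Proof of Proposition 3.2

For each $i\le r$, flip the signs of strong input $i$, of output $i$ and, if $i\le q$, of hidden unit $i$ in every layer and of the weak inputs feeding mode $i$. These flips act on the weights by isometries that preserve the law of the sample loss. The field $v_m$ is therefore tangent to their common fixed set, which consists of the networks whose only nonzero weights are the $\beta$ and $w$. Let $\mathcal D$ be the component of this set in $\mathcal M$ on which every $\beta$ is positive.

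The gradient flow of $\mathcal L$ does not move $w$. By (A.1), $\dot w=-\partial E/\partial w$, which is the first equation of (3).

Let $C_\ell=W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}$. The gradient flow of any function of $M$ conserves $C_\ell$ (Arora et al., 2018). Thus $\partial C_\ell\,\nabla E=0$ and $C_\ell\circ\Pi=C_\ell$. Differentiating the latter identity twice and using $\partial\Pi\,g_0=0$ gives
$$\dot C_\ell=\tfrac12\mathbb E\,\partial^2C_\ell[g_0,g_0]=\mathbb E\big[g_{0,\ell}\,g_{0,\ell}^\top-g_{0,\ell+1}^\top g_{0,\ell+1}\big].$$

On $\mathcal D$, the error $(A_q-A)x$ is annihilated by $W_L^\top$, is independent of $x_1,\dots,x_q$, and has second moment $\Gamma$. Only the last layer of $g_0$ is therefore nonzero. The last hidden activation of mode $i$ is $s_ix_i/u_i$, so
$$\mathbb E\,g_{0,L}^\top g_{0,L}=\operatorname{diag}(D_i/u_i^2).$$
It follows that $C_\ell$ stays zero for $\ell<L-1$, that $\dot c=D/u^2$, and that $\Phi/m=\sum_iD_i/u_i^2$. With $G\beta_1=s$, this proves (2)–(4).

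The tangent space of $\mathcal D$ is spanned by the $w$-directions and by the rescalings $T$ of single hidden units. Along the former, $v_m$ agrees with $-\nabla V$. For unit $i$ of layer $\ell$, we have $\langle v_m,T\rangle=\frac12(\dot C_\ell)_{ii}$. This equals $-D/(2u^2)$ if $\ell=L-1$ and zero otherwise, which by (4) is $-\partial V[T]$. Thus $v_m$ is the negative gradient of $V$ on $\mathcal D$, and $V$ is nonincreasing.

Finally, $u^2\ge c$ and (3) give
$$0\le c\le\sqrt{2D\tau},\qquad \frac d{d\tau}|w|^2=2\sum_j\nu_jf_j(a_j-f_j)\le E_* .\tag{B.1}$$
By (2), the flow stays in a compact subset of $\mathcal D$ on bounded time intervals. ∎

### B.2 Properties of the gain

From now on, constants implicit in $\lesssim$ and $\asymp$ depend only on $L$, the strong data and the fixed batch size, and on $\delta$ where indicated by a subscript.

Given $G$ and $c$, the first two equations of (2) determine $b^2$, which increases with $G$ and decreases with $c$. The third equation then shows that $G$ is an increasing function of $|w|$, $c$ and $s$. Replacing $(|w|,c,s)$ by $(\theta|w|,\theta^2c,\theta^Ls)$ multiplies $G$ by $\theta^{L-1}$. At fixed $s$, therefore,
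$$G(\theta|w|,\theta^2c)\le\theta^{L-1}G(|w|,c)\qquad(\theta\ge1).\tag{B.2}$$
Similarly, $u^2(u^2-c)^{L-2}=G^2$ shows that $u$ is nondecreasing in $G$ and $c$, with
$$u(\theta^{L-1}G,\theta^2c)=\theta\,u(G,c)\qquad(\theta>0).\tag{B.3}$$

Put $R=(s^2+|f|^2)^{1/2}=Gb=ub^{L-1}$. Since $u\ge b$, we have $u^L\ge R\ge s$ and $b^{L-1}\le G$. Also $b^{2L-2}(b^2+c)=R^2$, so $b^2\asymp\min\{R^{2/L},(R^2/c)^{1/(L-1)}\}$. Hence
$$G^2\asymp\Psi(c,|f|),\qquad \Psi(c,z):=(1+z)^{2-2/L}+c^{1/(L-1)}(1+z)^{2-2/(L-1)} .\tag{B.4}$$
The function $\Psi$ is nondecreasing in both arguments.

## C The examples

### C.1 Proof of Theorem 4.1

Attach one weak input, with parameters $\nu,a>0$, to the first mode. Then $E_*=\nu a^2/2$.

**GD.** Here $G=b^{L-1}$ and $b\le b_0+w$, where $b_0=s^{1/L}$. Thus $\dot w\le\nu a(b_0+w)^{L-1}$ and $f\le(b_0+w)^L$. Once $\delta a$ is large, the time at which $f$ reaches $\delta a/2$ is at least
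$$\frac1{\nu a}\int_{b_0}^{(\delta a/2)^{1/L}}\frac{dz}{z^{L-1}}\ \gtrsim\ \frac1{\nu a}\times\begin{cases}\log(\delta a),&L=2,\\1,&L\ge3.\end{cases}\tag{C.1}$$
Until then, $V_\infty\ge(1-\delta/2)^2E_*\ge(1-\delta)E_*$.

**SGD.** Let $\rho=\sqrt{\delta/2}$, and let $t_*$ be the first time at which $f=(1-\rho)a$. At that time $E_m=\delta E_*/2$. Since $V_m$ is nonincreasing, it suffices to show that $t_*\le\tau$ and that $\sum_iD_i/(4u_i^2)\le\delta E_*/2$ at time $t_*$.

Before $t_*$ we have $\dot w\ge\rho\nu aG$. Hence $w$, $c$, $G$ and $u$ are nondecreasing, as they are in the other modes. In every mode, then, $u^2\ge c\ge Dt/u^2$, that is,
$$u^4\ge Dt\qquad(t\le t_*).\tag{C.2}$$
If $t_*>\tau$, then $u\ge u_0:=(D\tau/2)^{1/4}$ on $[\tau/2,\tau]$. Combining $G\ge u_0b^{L-2}$ with $G\ge s/b$, and using $u\ge b\ge w$, we obtain on this interval
$$G\ge\max\{u_0w_0^{L-2},\ u_0w^{L-2},\ w^{L-1}\},\qquad w_0=(s/u_0)^{1/(L-1)} .\tag{C.3}$$
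Below, $Q$ is a large constant depending on $\delta$, and $\tau$ is large in terms of $Q$ and $\delta$.

**Depth at least three.** Take $a=\tau^2$ and $\nu a=Q/\gamma_L(\tau)$. If $t_*>\tau$, separation of variables gives
$$\frac{\rho Q\tau}{2\gamma_L(\tau)}\le\int_0^\infty\frac{dw}{\max\{u_0w_0^{L-2},u_0w^{L-2},w^{L-1}\}}\lesssim\begin{cases}u_0^{-1}\log u_0,&L=3,\\u_0^{-2/(L-1)},&L\ge4.\end{cases}$$
In both cases the right side is $\lesssim\tau/\gamma_L(\tau)$, a contradiction for large $Q$. The fluctuation term is bounded, since $u_i^L\ge s_i$, whereas $E_*=Q\tau^2/(2\gamma_L(\tau))\to\infty$. This proves the bound for SGD, and (C.1) gives the bound for GD.

**Depth two.** Take $a=\sqrt\tau$ and $\nu a=Q/\tau$, so that $E_*=Q/(2\sqrt\tau)$. If $t_*>\tau$, then
$$f(\tau)\ge\rho\nu a\,u_0^2\,\tau/2\gtrsim\rho Qa,$$
a contradiction for large $Q$.

For $t\le t_*$ we have $G^2=u^2\le c+R\lesssim\sqrt\tau$. Since $\dot w\le\nu aG$, it follows that $a/2\le f(t_*)\lesssim\sqrt\tau\,\nu a\,t_*$, so $t_*\gtrsim\tau/Q$. By (C.2), the fluctuation term at $t_*$ is $\lesssim\sqrt{Q/\tau}$, which is at most $\delta E_*/2$ for large $Q$. Finally, (C.1) is $\gtrsim\tau\log\tau/Q$. ∎

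**The example in Proposition 4.4.** Take $a=1$ and $\nu=Q/\tilde\gamma(\tau)$. If $t_*>\tau$, then (C.3) gives $G\gtrsim\tau^{1/(4L-4)}$ on $[\tau/2,\tau]$. Hence $f(\tau)\gtrsim\rho\nu\tilde\gamma(\tau)=\rho Q$, which is impossible for large $Q$. For GD, $G\lesssim1$ while $f\le1$, so $f\lesssim\nu t$. Reaching $f=\delta/2$ thus takes time $\gtrsim\delta\tilde\gamma(\tau)/Q$. ∎

### C.2 Proof of Corollary 4.2

**From the balanced point.** Apply Theorem 4.1 with $\delta$ small and $\tau$ large in terms of $K$, and set $\tau_0=\tau$ and $\tau_1=\gamma_L(\tau)/C$. On $[\tau_0,\tau_1]$, the SGD flow has $V\le\delta E_*$ and hence $f\ge(1-\sqrt\delta)a$. The GD flow has $0\le f\le\delta a/2$ and $E\ge(1-\delta)E_*$. Both have $M_s=A_q$, and $a$ is as large as we wish.

Both conclusions therefore hold for the flows with $2K$ in place of $K$. They persist, with a factor larger than $K$, under small changes of the starting point and when the value $1/m=0$ of GD is increased slightly. They are also unaffected by rotations of the hidden layers. Proposition 3.1 and the bound $\mathcal R\ge\eta E$ transfer them to the iterates.

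**Small initializations.** Let $W^{(0)}\to0$ in $\mathcal U$. The points $\Pi(W^{(0)})$ have $M_s=A_q$, and their imbalances and weak-input weights tend to zero. These points are bounded. Otherwise, a normalized subsequence would converge to a nonzero balanced network with $M=0$, contradicting the identity $MM^\top=(W_LW_L^\top)^L$ for balanced networks.

Every limit point is thus balanced with product $[A_q,0]$. For such a point, $W_1^\top W_1=(M^\top M)^{1/L}$, and the balance equations determine each subsequent layer up to an orthogonal change of hidden coordinates. It is therefore a rotation of the balanced point, and the preceding paragraph applies.

**The set $\mathcal U$.** Set the first $q$ diagonal entries of every layer to a small positive number and all other weights to zero. Each mode then follows $\dot\beta=\lambda\beta^{L-1}(s-\beta^L)$ under the gradient flow of $\mathcal L$, so this point lies in $\mathcal U$.

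For the last claim we use results of Bah et al. (2022) on the square loss with invertible input covariance. Gradient flow always converges. For almost every initialization, its limit is not a strict saddle and minimizes the loss among maps of its own rank. If $L=2$, the limit is almost always a global minimizer.

For $q=1$ it remains to exclude $M_s=0$. Restrict the first layer to the strong inputs. The differences of the squared layer norms are conserved and are almost always nonzero, so exactly one layer vanishes at such a limit. It cannot be the first or the last, whose gradient would be nonzero because $A$ is invertible. If it is a middle scalar $\beta_\ell$, then $\mathcal L$ is constant in $W_L$, while its mixed derivative in $(\beta_\ell,W_L)$ is nonzero. The Hessian is then indefinite, so the point is a strict saddle. ∎

## D Proof of Theorem 4.3

The claimed inequality is additive over modes, and the GD loss of each mode is nonincreasing. We may therefore consider one mode and let $E$, $E_*$ and $V$ denote its contributions. After sign changes, $a_j\ge0$, and we may assume $a\ne0$.

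### D.1 A clock for both flows

Let $\sigma=\int_0^\tau G\,dt$, let $\bar G$ be the running maximum of $G$, and define the *clock* $h=\sigma\bar G$. Since $G\ge G(0)$, the clock increases continuously from zero to infinity. Put
$$N(h)=\Big(\sum_ja_j^2\min\{\nu_jh,1\}^2\Big)^{1/2},\qquad J(h)=\tfrac12\sum_j\nu_ja_j^2(1-\nu_jh)_+^2 .$$
The function $N$ is nondecreasing, and $N(h)/h$ is nonincreasing.

**Lemma D.1.** *For both SGD and GD,*
$$E\ge J(h),\qquad G^2\asymp\bar G^2\asymp\Psi(c,N(h)),\qquad \tau\asymp\int_0^{h(\tau)}\frac{dh}{\Psi(c,N(h))},$$
*where $c$ in the integral is evaluated when the clock reads $h$.*

*Proof.* In the variable $\sigma$, equation (3) reads $dw_j/d\sigma=\nu_j(a_j-Gw_j)$. Comparison with constant coefficients gives
$$\frac{a_j}{\bar G}\big(1-e^{-\nu_jh}\big)\le w_j\le\nu_ja_j\sigma.\tag{D.1}$$
Hence $0\le f_j\le\nu_ja_jh$, which gives $E\ge J(h)$. We also obtain $|w|\ge N(h)/(2\bar G)$.

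We claim the reverse bound at every *record time*, meaning a time at which $G=\bar G$:
$$|w|\lesssim N(h)/\bar G.\tag{D.2}$$
Let $\sigma_2>0$ be a record time, with values $G_2,u_2,c_2,h_2$. Set $B=2^L$ and $\epsilon_0=1/(32B)$. Let $\sigma_1$ be the smallest time in $[(1-\epsilon_0)\sigma_2,\sigma_2]$ such that $G\ge G_2/B$ on $[\sigma_1,\sigma_2]$. Comparison on this interval gives
$$w_j(\sigma_2)\le w_j(\sigma_1)\,e^{-\nu_jG_2(\sigma_2-\sigma_1)/B}+\frac{Ba_j}{G_2}\min\{\nu_jh_2,1\}.\tag{D.3}$$

If $\sigma_1=(1-\epsilon_0)\sigma_2$, then by (D.1) the first term is at most
$$\frac{a_j}{G_2}\,\nu_jh_2\,e^{-\epsilon_0\nu_jh_2/B}\lesssim\frac{a_j}{G_2}\min\{\nu_jh_2,1\},$$
and (D.2) follows.

Otherwise $G(\sigma_1)=G_2/B$. We first show that $c(\sigma_1)\ge c_2/4$, which is trivial for GD. Before $\sigma_2$ we have $G\le G_2$ and $c\le c_2$, and hence $u\le u_2$. Thus
$$\frac{dc}{d\sigma}=\frac D{u^2G}\ge\mu:=\frac D{u_2^2G_2},\qquad c_2\ge\mu\sigma_2 .$$
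On the part of $[\sigma_1,\sigma_2]$ where $c\ge c_2/4$, equation (B.3) and the bound $B\le4^{L-1}$ give $u\ge u_2/4$, so $dc/d\sigma\le16B\mu$. The increase of $c$ over that part is at most $16B\mu\epsilon_0\sigma_2\le c_2/2$. Hence $c$ cannot have been as small as $c_2/4$ in the interval.

If $|w(\sigma_1)|\ge|w(\sigma_2)|/2$, then (B.2) would give $G_2\le2^{L-1}G(\sigma_1)=G_2/2$. Therefore $|w(\sigma_1)|<|w(\sigma_2)|/2$, and taking norms in (D.3) proves (D.2).

Now take any time $\sigma$, and let $\sigma_2\le\sigma$ be the last record time. Then
$$|w(\sigma_2)|\lesssim N(h)/\bar G\le2|w(\sigma)|,\qquad c(\sigma_2)\le c(\sigma),$$
so (B.2) gives $\bar G\lesssim G(\sigma)$. Consequently $|f(\sigma_2)|\lesssim N(h)\lesssim|f(\sigma)|$. Applying (B.4) at both times gives $\bar G^2\asymp\Psi(c,N(h))$.

Finally, $\tau=\int d\sigma/G\asymp\int d\sigma/\bar G$. Integration by parts gives
$$\int\frac{dh}{\bar G^2}=2\int\frac{d\sigma}{\bar G}-\frac\sigma{\bar G}\asymp\int\frac{d\sigma}{\bar G},$$
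because $0\le\sigma/\bar G\le\int d\sigma/\bar G$. ∎

### D.2 The time needed by GD

Define $I(H)=\int_0^H(1+N(h))^{-(2-2/L)}\,dh$.

**Lemma D.2.** *There is $C_\delta$ such that $E_\infty(t)\le J(H)+\delta E_*$ for all $H\ge0$ and $t\ge C_\delta I(H)$.*

*Proof.* The case $H=0$ is trivial. For GD, $G=R^{1-1/L}$, so $w=\nabla\psi(f)$ for the convex function
$$\psi(f)=\tfrac L{L+1}(s^2+|f|^2)^{(L+1)/(2L)} .$$
Regard $E$ as a function of $f$, so that $dw/d\sigma=-\nabla E(f)$. Let $z_j=a_j\min\{\nu_jH,1\}$. Then $|z|=N(H)$ and $E(z)=J(H)$. By convexity of $E$,
$$\frac d{d\sigma}\big[\psi(z)-\psi(f)-\langle w,z-f\rangle\big]=\langle\nabla E(f),z-f\rangle\le E(z)-E(f).$$
The bracket is nonnegative, and $E(f)$ is nonincreasing. Hence
$$E(f)-J(H)\le\frac{\psi(z)-\psi(0)}\sigma\le\frac{\langle\nabla\psi(z),z\rangle}\sigma\lesssim\frac{N(H)^2}{(1+N(H))^{1-1/L}}\cdot\frac{\bar G}h .$$

For $h\ge H$, Lemma D.1 gives
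$$\bar G\lesssim(1+N(h))^{1-1/L}\le\big[(1+N(H))\,h/H\big]^{1-1/L}.$$
Also $N(H)^2\le2HE_*$. Therefore $E(f)-J(H)\lesssim E_*(H/h)^{1/L}$, which is at most $\delta E_*$ once $h\ge Q_\delta H$ for a suitable $Q_\delta\ge1$. By Lemma D.1, the GD clock reaches this value in time $\lesssim I(Q_\delta H)\le Q_\delta I(H)$. ∎

### D.3 Comparing the two times

Fix $\tau\ge2$, put $U=\sqrt\tau$, and let $H$ be the SGD clock at time $\tau$. By (B.1), $c\lesssim U$ up to that time. Lemma D.1 gives
$$V_m(\tau)\ge E_m(\tau)\ge J(H),\qquad \int_0^H\frac{dh}{\Psi(U,N(h))}\lesssim\tau.\tag{D.4}$$
Since $\Psi(U,z)\lesssim U^{1/(L-1)}(1+z)^{2-2/L}$, we obtain $I(H)\lesssim\tau^{1+1/(2L-2)}$. With Lemma D.2, this proves the inequality in Proposition 4.4, and it proves Theorem 4.3 for $L\ge4$. Let now $L\in\{2,3\}$.

**The case $N(H)\le U$.** Here the fluctuation term limits SGD. On $[0,H]$ we have $\Psi(U,N)\lesssim U^{L/2}$. Hence $H\lesssim U^{2+L/2}$ and
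$$u^2\le c+G^{2/(L-1)}\lesssim U,\qquad\text{so}\qquad V_m(\tau)\gtrsim1/U .$$
If $V_m(\tau)\ge E_*$, there is nothing to prove. Otherwise $E_*\gtrsim1/U$.

Set $p=(\delta E_*/H)^{1/2}$, so that $1/p\lesssim_\delta U^{3/2+L/4}$. Let $H'$ be the largest $h\in[0,H]$ with $N(h)\ge ph$. Since
$$-J'(h)=\sum_j\nu_j^2a_j^2(1-\nu_jh)_+\le(N(h)/h)^2,$$
we have $J(H')\le J(H)+p^2H=J(H)+\delta E_*$. On $[0,H']$ we have $N(h)\ge ph$, and $pH'\le U$. Therefore
$$I(H')\le\frac1p\int_0^U\frac{dz}{(1+z)^{2-2/L}}\lesssim_\delta\begin{cases}\tau\log\tau,&L=2,\\ \tau^{9/8},&L=3.\end{cases}$$
Both bounds are $\lesssim_\delta\gamma_L(\tau)$. Lemma D.2, applied at $H'$, gives the theorem with $2\delta$ in place of $\delta$, which suffices.

**The case $N(H)>U$ and $L=2$.** Choose $h_U<H$ with $N(h_U)=U$. Beyond $h_U$ we have $\Psi(U,N)\asymp1+N$, so by (D.4) this range contributes $\lesssim\tau$ to $I(H)$.

Below $h_U$ we have $\Psi(U,N)\lesssim U$, so (D.4) gives $h_U\lesssim\tau U$. There we also have $N(h)\ge Uh/h_U$. Hence
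$$I(h_U)\le\frac{h_U}U\log(1+U)\lesssim\tau\log\tau .$$

**The case $N(H)>U$ and $L=3$.** Choose $h_1<h_U<H$ with $N(h_1)=\sqrt U$ and $N(h_U)=U$. Beyond $h_1$ we have $\Psi(U,N)\lesssim U^{1/3}(1+N)^{4/3}$, so this range contributes $\lesssim\tau^{7/6}$ to $I(H)$.

Let $0<h\le h_1$. For $h\le h'\le h_U$,
$$\Psi(U,N(h'))\lesssim\sqrt U\,(1+N(h'))\le\sqrt U\,(1+N(h))\,h'/h .$$
Moreover, $h_U/h\ge U/N(h)\ge\sqrt U$. Integrating over $h'$ in (D.4) gives
$$\frac h{1+N(h)}\le X,\qquad X\asymp\frac{\tau\sqrt U}{\log U}\asymp\frac{\tau^{5/4}}{\log\tau}.$$
Therefore $I(h_1)\le\int_0^\infty\max\{1,h/X\}^{-4/3}\,dh=4X$.

In the last two cases $I(H)\lesssim\gamma_L(\tau)$, and Lemma D.2 together with (D.4) completes the proof. ∎
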